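# The price of anarchy beyond the average player

Claude

*Autonomous unpublished manuscript*

### Abstract

The classical bounds on the price of anarchy in nonatomic congestion games concern the average cost of a player. They fail for the $\ell_p$-norm of the players' costs whenever $p>1$. We show how to recover them when cost functions are separable. For networks with a common origin or destination, we find the exact price of anarchy for every finite $p\ge1$. For undirected networks with gravity demand and polynomial costs of fixed degree, we prove that it is $O(p)$. For arbitrary games in which capacity can be divided into lanes, we give two sharing rules that use neither money nor knowledge of the demand. The first is local and, for a given $p$, extends the common-origin guarantee to every game. The second, for a given increasing disutility function, gives every game the guarantee of two parallel links. No deterministic money-free mechanism that treats identical players alike does better. With polynomial costs and a known lower bound on the population share of each player type, the second rule brings the maximum cost within a factor $1+\varepsilon$ of the optimum.

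*JEL classification:* C62; C72; D63

*Keywords:* Congestion games; Wardrop equilibrium; Price of anarchy; Maximum latency; Coordination mechanisms

## 1. Introduction

In a nonatomic congestion game, a continuum of players choose among sets of resources whose costs rise with their use. The standard example is the traffic model of Wardrop (1952), in which every driver takes a quickest route. Although the resulting equilibrium is inefficient, its average cost exceeds the optimum by at most a factor that depends only on the class of cost functions (Roughgarden and Tardos, 2002; Roughgarden, 2003). Correa, Schulz and Stier-Moses (2008) derived this from one picture. If $\beta$ is the largest ratio between the areas of two rectangles drawn on the graph of a cost function, then the price of anarchy is at most $(1-\beta)^{-1}$. Moreover, an equilibrium costs no more than an optimum with $1+\beta$ times as many players.

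A bound on the average allows a minority to be treated very badly. This matters in evacuation planning, and wherever a long delay is disproportionately worse than a short one. Correa et al. (2008) therefore close by considering the maximum cost. Their bound requires a single player type, in which case everybody pays the average. With several types the known results are discouraging. For affine costs, the price of anarchy of the maximum cost is unbounded (Weitz, 2001), even with a common destination (Correa et al., 2007). For general costs it can be exponential in the size of a network with two commodities (Lin et al., 2011). Other means of the players' costs have been analyzed for parallel links (Kleer, 2023) and for load balancing (Bilò et al., 2022). For the $\ell_p$-norms with $1<p<\infty$, we know of no earlier bound that allows several origin–destination pairs and is independent of the topology. (Cole et al., 2012, take norms along a path, which is a different question.)

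This article asks when selfish behavior is good for all players, and how to make it so when it is not. The table gives the answers for affine costs.

| Price of anarchy of the $\ell_p$-norm | $p=1$ | $p=2$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|
| Arbitrary networks | $4/3$ | $\infty$ | $\infty$ | $\infty$ |
| Common origin or destination | $4/3$ | $1.690$ | $2.488$ | $\sim p/\ln(4e)$ |
| Undirected, gravity demand | $4/3$ | finite | finite | $\Theta(p)$ |
| Any game with lanes, pay-as-you-go rule | $4/3$ | $1.690$ | $2.488$ | $\sim p/\ln(4e)$ |
| Any game with lanes, trip-budget rule | $4/3$ | $1.275$ | $1.211$ | $\to1$ |

The first three rows concern ordinary Wardrop equilibria. In the last two, capacity is divisible, and players bid for it with tokens that they earn by being delayed, at a rate chosen according to $p$.

Section 2 defines the model. Section 3 treats common origins, including polynomial costs (Section 3.1) and limited congestion (Section 3.2). Section 4 treats gravity demand. Section 5 presents the two rules for arbitrary games, with matching lower bounds, and Section 6 concludes.

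## 2. Nonatomic congestion games

A game has a finite set $A$ of resources and finitely many player types. Type $i$ has mass $n_i>0$ and a finite, nonempty set of strategies. A strategy is a list of distinct resources, each consumed at rate one. In a network game, the strategies of a type are the simple paths from its origin to its destination.

Resource $a$ has a continuous, nondecreasing cost function $c_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A strategy distribution $x$ induces loads $x_a$, and strategy $S$ then costs $\sum_{a\in S}c_a(x_a)$. The distribution is a *Wardrop equilibrium* if every player uses a cheapest strategy of her type.

Throughout, a *class* $\mathcal C$ of cost functions contains the nonnegative constants and is closed under sums, positive multiples, and rescaling of the argument. Examples are the class $\mathcal P_d$ of polynomials of degree at most $d\ge1$ with nonnegative coefficients, and the class of all cost functions. By rescaling, we assume $\sum_i n_i=1$, except when describing examples. We write $N:=1/\min_i n_i$. Following Correa et al. (2004), let

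$$\beta=\beta(\mathcal C):=\sup\Big\{\frac{z\,(c(v)-c(z))}{v\,c(v)}\ :\ c\in\mathcal C,\ 0<z\le v,\ c(v)>0\Big\}\le1 .$$

In particular, $\beta(\mathcal P_d)=d/(d+1)^{1+1/d}$.

To treat price-of-anarchy and pseudo-approximation bounds together, we fix $K\ge1$. A *benchmark* $y$ is any strategy distribution for the game with $K$ times as many players of each type. Draw a player of $y$ uniformly at random. Let $\mu$ be her cost in $y$, and let $\lambda$ be the equilibrium cost of her type. Then $\lambda$ is distributed like the cost of a random player in the equilibrium. We compare $\|\lambda\|_p=(\mathbb E\lambda^p)^{1/p}$ with $\|\mu\|_p$. The price of anarchy is the supremum of their ratio for $K=1$. The maximum cost satisfies

$$\|\lambda\|_\infty\le N^{1/p}\|\lambda\|_p.\tag{1}$$

The argument of Correa et al. (2008) gives $K\,\mathbb E\lambda\le\sum_ac_a(x_a)y_a\le K\,\mathbb E\mu+\beta\,\mathbb E\lambda$, that is,

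$$(1-\beta/K)\,\mathbb E\lambda\le\mathbb E\mu .\tag{2}$$

Their two bounds are the cases $K=1$ and $K=1+\beta$. An example in the spirit of Weitz (2001) shows that (2) has no general analogue for any $p>1$.

**Example 2.1.** Take $m$ resources of cost $c(x)=x$ and one of constant cost $1$. A type of mass $m$ may use any single resource. A type of mass $\varepsilon<1$ must use all of the first $m$. With arcs of cost zero added, this is a directed network with two origin–destination pairs.

In equilibrium the two types pay $1$ and $m$. If the benchmark sends the first type to the constant resource, they pay $1$ and $Km\varepsilon$. For $p>1$, the ratio $\|\lambda\|_p/\|\mu\|_p$ tends to $1/(K\varepsilon)$ as $m\to\infty$, and $\varepsilon$ is arbitrary. For $K=1$ and $\varepsilon=1/m$, the ratio of maximum costs is $\sqrt{N-1}$.

Finally, a *disutility function* is a continuous, strictly increasing, unbounded function $F$ on $\mathbb R_{\ge0}$ with $F(0)=0$. For an interval $J=[s,t]$, we write $|J|=t-s$ and $F[J]=F(t)-F(s)$. Both are zero if $J$ is empty.

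## 3. A geometric proof for a common origin or destination

The picture behind $\beta$ consists of a large rectangle with sides $v$ and $c(v)$ and a small one with sides $z$ and $c(v)-c(z)$. We need the ratios of both sides, and not only that of the areas. A *shape* of $\mathcal C$ is a pair

$$(u,g)=\Big(\frac vz,\ 1-\frac{c(z)}{c(v)}\Big),\qquad c\in\mathcal C,\ 0<z\le v,\ c(v)>0 .$$

It records that a player who gets $u$ times as much room saves a fraction $g$ of her cost. Every shape has $u\ge1$ and $0\le g\le\min\{1,\beta u\}$.

We now stack such rectangles along the cost axis. A *staircase* is a finite family of intervals $J_j\subset\mathbb R_{\ge0}$ with disjoint, nonempty interiors, each labeled with a shape $(u_j,g_j)$. Its *saving* and its *$F$-price* are

$$G:=\sum_jg_j|J_j|,\qquad Q_F:=\sum_ju_jF[J_j].$$

If $F$ is convex, sliding the intervals toward zero preserves $G$ and does not increase $Q_F$. When bounding $G$ in terms of $Q_F$, we may thus assume that the intervals tile some $[0,T]$, and regard $u$ and $g$ as step functions. For $1\le p<\infty$ and $F(t)=t^p$, define

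$$\beta_p=\beta_p(\mathcal C):=\sup G^p/Q_F,$$

where the supremum is over nonempty staircases.

**Lemma 3.1.** *If $F$ is a convex disutility function, every staircase satisfies $F(G)\le\beta Q_F$. In particular, $\beta_p\le\beta_1=\beta$.*

**Proof.** Order the intervals from left to right, and let $G_j$ be the saving of the first $j$. The left endpoint of $J_j$ is at least $G_{j-1}$. By convexity,

$$F(G_j)-F(G_{j-1})\le g_jF[J_j]\le\beta u_jF[J_j].$$

Now sum over $j$. Staircases with a single interval show that $\beta_1\ge\beta$. $\square$

Let $x$ be a Wardrop equilibrium of a directed or undirected network. A *potential* is a nonnegative function $\pi$ on the nodes such that $\pi(w)-\pi(v)\le c_a(x_a)$ whenever $a$ can be traversed from $v$ to $w$. If such a traversal increases $\pi$, let $I_a:=[\pi(v),\pi(w)]$. If none does, let $I_a:=\emptyset$.

**Lemma 3.2.** *Let $\pi$ be a potential, and let $P$ be a path from $s$ to $t$ that is used in the benchmark $y$ and has cost $\mu$ there. There is a staircase such that, for every disutility function $F$,*

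$$G\ge\pi(t)-\pi(s)-\mu\qquad\text{and}\qquad Q_F\le\sum_{a\in P}\frac{x_a}{y_a}F[I_a].$$

*Consequently, the staircase of a random benchmark player satisfies*

$$\mathbb E\,Q_F\le\frac1K\sum_{a\in A}x_aF[I_a].\tag{3}$$

**Proof.** Walk along $P$ and keep track of the largest value of $\pi$ seen so far. If arc $a$ raises this record from $\sigma$ to $\sigma'$, put $J_a:=[\sigma,\sigma']\subseteq I_a$. These intervals have disjoint interiors and total length at least $\pi(t)-\pi(s)$. Moreover, $|J_a|\le c_a(x_a)$.

If $y_a>x_a$, then $c_a(y_a)\ge|J_a|$, and we discard $J_a$. Otherwise we label $J_a$ with $u_a=x_a/y_a$ and $g_a=1-c_a(y_a)/c_a(x_a)$, so that $c_a(y_a)\ge(1-g_a)|J_a|$. Adding these inequalities gives $\mu\ge\pi(t)-\pi(s)-G$. The bound on $Q_F$ follows from $J_a\subseteq I_a$. Finally, a random benchmark player uses $a$ with probability $y_a/K$, which gives (3). $\square$

**Theorem 3.3.** *Consider a Wardrop equilibrium of a network game with cost functions in $\mathcal C$ in which all types have the same origin, or all have the same destination. Every benchmark satisfies the following.*

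*(a) $\mathbb E\,F\big((\lambda-\mu)_+\big)\le(\beta/K)\,\mathbb E\,F(\lambda)$ for every convex disutility function $F$.*

*(b) $\big(1-(\beta_p/K)^{1/p}\big)\,\|\lambda\|_p\le\|\mu\|_p$ for every $1\le p<\infty$.*

**Proof.** Reversing the arcs if necessary, we may assume a common origin. Delete the nodes that it cannot reach. Let $\pi$ be the distance from the origin under the lengths $c_a(x_a)$. Equilibrium paths are shortest paths, so the intervals $I_a$ along a path of cost $\lambda$ tile $[0,\lambda]$. Hence $\sum_ax_aF[I_a]=\mathbb EF(\lambda)$, and Lemma 3.2 yields

$$G\ge(\lambda-\mu)_+,\qquad \mathbb E\,Q_F\le\mathbb EF(\lambda)/K.\tag{4}$$

Part (a) follows from Lemma 3.1. For $F(t)=t^p$, (4) gives $\|G\|_p\le(\beta_p/K)^{1/p}\|\lambda\|_p$. Part (b) follows from $\|\lambda\|_p\le\|\mu\|_p+\|G\|_p$. $\square$

Part (a) says that, by any convex measure, coordination gains no more than letting a random fraction $\beta/K$ of the players travel for free. For arbitrary cost functions and $K=2$, part (b) gives $\|\lambda\|_p\le(1-2^{-1/p})^{-1}\|\mu\|_p$. The case $p=1$ is the bicriteria theorem of Roughgarden and Tardos (2002) for these networks. Arguing level by level has a precedent in the analysis of atomic load balancing by Czumaj and Vöcking (2007).

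We next show that (b) is exact. A *chain* has nodes $0,1,\dots,k$. Its $j$th *stage* is a bundle of parallel arcs from $j-1$ to $j$, and type $i$ travels from $0$ to $i$.

**Lemma 3.4.** *Let masses $n_i>0$ and lengths $\Delta_j>0$ be given. For $1\le j\le i\le k$, let $(u_{ij},g_{ij})$ be a shape of $\mathcal C$ or $(0,0)$. Suppose that*

$$K\sum_{i\ge j}n_iu_{ij}\le\sum_{i\ge j}n_i\qquad\text{for all }j.\tag{5}$$

*Then some chain with cost functions in $\mathcal C$ has an equilibrium in which every arc of stage $j$ costs $\Delta_j$, and a benchmark in which type $i$ pays $\sum_{j\le i}(1-g_{ij})\Delta_j$.*

**Proof.** Give stage $j$ an arc of constant cost $\Delta_j$. For each shape $(u_{ij},g_{ij})$, arising from $(c,z,v)$, add an arc with cost function

$$x\mapsto\Delta_j\,c\big(zx/(Kn_i)\big)/c(v).$$

In equilibrium this arc carries $Kn_iu_{ij}$ and costs $\Delta_j$. The remaining traffic, which is nonnegative by (5), takes the constant arc. In the benchmark, type $i$ takes its own arc where there is one, and the constant arc elsewhere. $\square$

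**Theorem 3.5.** *For every class $\mathcal C$, every $1\le p<\infty$ and every $K\ge1$, the infimum of $\|\mu\|_p/\|\lambda\|_p$ over the chains of Lemma 3.4 is $1-(\beta_p/K)^{1/p}$.*

**Proof.** Let $F(t)=t^p$, and take a staircase tiling $[0,T]$ that nearly attains $\beta_p$. Rescale it so that $Q_F$ is slightly less than $1/K$. Then $G$ is close to $(\beta_p/K)^{1/p}$, and $T<1$ because $u\ge1$. Extend $u$ and $g$ by zero to $(T,1]$. Choose $r<1$ close to $1$, and then $M$ large, so that the Riemann sums satisfy

$$\sum_{h=0}^Mr^{ph}(1-r^p)\,u(r^h)\le\frac1K,\qquad G':=\sum_{h=0}^Mr^h(1-r)\,g(r^h)\ \text{ is close to }G.$$

Choose the lengths so that type $i$ has equilibrium cost $\lambda_i=r^{-i}$. Let $n_i=r^{pi}(1-r^p)$ for $i<k$, and $n_k=r^{pk}$. Then $\sum_{i\ge j}n_i=r^{pj}$. For $M+2\le i<k$ and $0\le h\le M$, give type $i$ the pair $(u(r^h),g(r^h))$ in stage $i-h$. All other pairs are $(0,0)$. The first Riemann sum gives (5).

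Each type with $M+2\le i<k$ pays $(1-G')\lambda_i$ in the benchmark and has $n_i\lambda_i^p=1-r^p$. Each of the other $M+2$ types pays at most $\lambda_i$ and has $n_i\lambda_i^p\le1$. Therefore $\|\mu\|_p/\|\lambda\|_p\to1-G'$ as $k\to\infty$. Theorem 3.3 gives the opposite inequality. $\square$

### 3.1. Polynomial cost functions

For polynomials, $\beta_p$ has a closed form. In this subsection, $\mathcal C=\mathcal P_d$ and $\theta:=d/(d+1)$.

**Proposition 3.6.**

*(a) $\displaystyle\beta_p=\beta\Big(\frac{pd}{pd+1}\Big)^{p-1}$, which tends to $\beta_\infty:=\beta e^{-1/d}$ as $p\to\infty$.*

*(b) If $F(t)=e^{\alpha t}-1$ with $\alpha>0$, every staircase satisfies $e^{\theta\alpha G}\le1+(\beta_\infty Q_F)^\theta$.*

**Proof.** Every shape has $g\le1-u^{-d}$, with equality for $c(x)=x^d$. For a staircase tiling $[0,T]$, let $H:=\int_0^Tu^{-d}\,dt$. Then $G\le T-H$. Since $d(1-\theta)=\theta$, Hölder's inequality gives

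$$\int_0^T(F')^\theta\,dt=\int_0^T(uF')^\theta(u^{-d})^{1-\theta}\,dt\le Q_F^\theta H^{1-\theta}.\tag{6}$$

For (a), rescale to $T=1$, and let $b:=(p-1)\theta+1=(pd+1)/(d+1)$. Inequality (6) becomes $Q_F\ge p\,b^{-1/\theta}H^{-1/d}$. Hence

$$G^p/Q_F\le p^{-1}b^{1/\theta}(1-H)^pH^{1/d}.$$

The right-hand side is largest at $H=1/(pd+1)$, where it has the stated value. Equality holds throughout for $u(t)^{-d}=t^{b-1}/(d+1)$ and $g=1-u^{-d}$. Sampling these functions at the right endpoints of a fine partition gives staircases that approach this value.

For (b), rescale to $\alpha=1$. Now (6) reads $e^{\theta T}\le1+\theta Q_F^\theta H^{1-\theta}$, so

$$e^{\theta G}\le1+\theta Q_F^\theta H^{1-\theta}e^{-\theta H}.$$

The last term is largest at $H=1/d$, where it equals $(\beta_\infty Q_F)^\theta$. $\square$

Let $\kappa:=\ln(K/\beta_\infty)$. By Theorems 3.3 and 3.5, the worst ratio of $\ell_p$-norms is asymptotic to $p/\kappa$. The same constant governs the maximum cost.

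**Theorem 3.7.** *Consider network games with a common origin or destination and cost functions in $\mathcal P_d$, for fixed $d$ and $K$.*

*(a) If no benchmark player pays more than $L>0$, then for $0<\varepsilon<\kappa$ and $t\ge0$,*

$$\Pr(\lambda\ge tL)\le e^\kappa(\theta\varepsilon)^{-1/\theta}e^{-(\kappa-\varepsilon)t}.$$

*(b) Among games in which each type is at least a fraction $1/N$ of the population, the supremum of $\|\lambda\|_\infty/\|\mu\|_\infty$ is $(1+o(1))(\ln N)/\kappa$ as $N\to\infty$.*

**Proof.** Let $\alpha=(\kappa-\varepsilon)/L$, $F(t)=e^{\alpha t}-1$, and $Z=\mathbb Ee^{\alpha\lambda}$. Take $L^{1/\theta}$-norms in Proposition 3.6(b), and use (4). This gives

$$(e^{-\alpha L}Z)^\theta\le1+(e^{-\kappa}Z)^\theta.$$

Thus $(e^{-\kappa}Z)^\theta(e^{\theta\varepsilon}-1)\le1$, and so $Z\le e^\kappa(\theta\varepsilon)^{-1/\theta}$. Markov's inequality proves (a). The upper bound in (b) follows, because $\lambda$ takes its largest value with probability at least $1/N$.

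For the lower bound, let $s_0=\ln(K/\beta)+\varepsilon$. Put $u(s)=g(s)=0$ for $s<s_0$. For $s\ge s_0$, put

$$u(s)=(d+1)^{1/d}e^{(s-s_0)/(d+1)},\qquad g(s)=1-u(s)^{-d}.$$

Then $\int_0^\infty u e^{-s}ds=e^{-s_0}/\beta<1/K$, and $\int_0^\infty(1-g)\,ds=s_0+1/d=\kappa+\varepsilon$.

Apply Lemma 3.4 with all lengths equal to a small $\Delta$, with $n_i=e^{-i\Delta}$, and with $u_{ij}$ and $g_{ij}$ equal to the values of $u$ and $g$ at $(i-j)\Delta$. For small $\Delta$, the mean of $u(h\Delta)$ under the weights $e^{-h\Delta}$, $h\ge0$, is at most $1/K$. Since $u$ is nondecreasing, the same holds over each initial segment of indices. This is (5). For small $\Delta$, all benchmark costs are at most $\kappa+2\varepsilon$. The largest equilibrium cost is $k\Delta$, which equals $\ln N+O(1)$ as $k\to\infty$. $\square$

For affine costs and $K=1$, the longest trip in a selfish evacuation thus exceeds the optimum by a factor of at most $(1+o(1))\log_{4e}N$, whatever the network.

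### 3.2. Limited congestion

Correa et al. (2008) sharpened their bounds for equilibria whose costs are not far above the free-flow costs. Their refinement extends to every $p$.

**Corollary 3.8.** *In Theorem 3.3, suppose that $c-c(0)\in\mathcal C$ for all $c\in\mathcal C$, and that $c_a(0)\ge\eta\,c_a(x_a)$ for all $a$, where $0\le\eta<1$. Then*

$$\big(1-(1-\eta)(\beta_p/K)^{1/p}\big)\|\lambda\|_p\le\|\mu\|_p,$$

*and the factor is best possible.*

**Proof.** In Lemma 3.2, discard the intervals with $g_a=0$. Each remaining one has $g_a\le(1-\eta)g_a'$, where $(u_a,g'_a)$ is the shape arising from $c_a-c_a(0)$. Hence $G^p\le(1-\eta)^p\beta_pQ_F$, and we conclude as before. For tightness, replace every cost function $c$ in stage $j$ of the chains by $\eta\Delta_j+(1-\eta)c$. $\square$

## 4. Undirected networks with gravity demand

The argument also applies to networks with many origins and many destinations. In an undirected network, the cost of an edge depends on its total load in both directions. We speak of *gravity demand* if the origin $U$ and the destination $V$ of a random player are independent. Players with $U=V$ pay nothing. Equal demand between all pairs of nodes is a special case.

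The proof below is related to region growing for product demands (Leighton and Rao, 1999) and to the derivation of concentration from a Poincaré inequality (Gromov and Milman, 1983).

**Theorem 4.1.** *Consider a Wardrop equilibrium of an undirected network with gravity demand and cost functions in $\mathcal C$. If $\delta:=1-\beta/K>0$, then for every benchmark and every $1\le p<\infty$,*

$$\|\lambda\|_p\le306\,\delta^{-4}\,p\,\|\mu\|_p.$$

**Proof.** Let $\Lambda=\mathbb E\lambda$, which we may assume to be positive. Measure distances with the lengths $c_a(x_a)$, in the component containing the terminals. By independence, some node $o$ satisfies $\mathbb E\operatorname{dist}(U,o)\le\Lambda$. Take the potential $\pi=\operatorname{dist}(\cdot,o)$, and put $X=\pi(U)$ and $Y=\pi(V)$. These variables are independent, and

$$\mathbb EX\le\Lambda,\qquad\mathbb EY\le2\Lambda,\qquad\lambda\le X+Y.$$

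Let $F(t)=(1+\alpha t)^p-1$, with $\alpha>0$ chosen so that $\mathbb EF(X)+\mathbb EF(Y)=\delta$. Note that $F(X+Y)\le F(X)+F(Y)+F(X)F(Y)$.

We first bound the right-hand side of (3). Extend $\pi$ linearly along the edges. It is then 1-Lipschitz, and the sum of $F[I_a]$ over a path is the total variation of $F\circ\pi$ along it. An equilibrium path can be cut into a part of length at most $Y$ that starts at $U$, and a part of length at most $X$ that ends at $V$. As $F$ is convex, the variation is at most

$$\big(F(X+Y)-F(X)\big)+\big(F(X+Y)-F(Y)\big)\le F(X)+F(Y)+2F(X)F(Y).$$

By independence, $\sum_ax_aF[I_a]\le\delta+\delta^2/2$. Apply Lemma 3.2 to each benchmark path, traversed from its end of lower potential. With Lemma 3.1, we obtain $G\ge|X-Y|-\mu$ and

$$\mathbb EF(G)\le(1-\delta)(\delta+\delta^2/2)\le\delta-\delta^2/2.\tag{7}$$

Let $R=8\Lambda/\delta$ and $\xi=p\alpha(R+\|\mu\|_p)$. Each of $X$ and $Y$ exceeds $R$ with probability at most $\delta/4$. On the disjoint events $\{Y\le R<X\}$ and $\{X\le R<Y\}$, we have $\max\{X,Y\}\le G+\mu+R$. Using independence and $F(R)\le e^\xi-1$, we get

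$$\mathbb EF(G+\mu+R)\ge(1-\delta/4)\big(\delta-2F(R)\big)\ge\delta-\delta^2/4-2(e^\xi-1).\tag{8}$$

On the other hand, Minkowski's inequality gives

$$\|1+\alpha(G+\mu+R)\|_p\le(1+\xi/p)\,\|1+\alpha G\|_p.$$

Since $\mathbb EF(G)\le1$, it follows that

$$\mathbb EF(G+\mu+R)\le\mathbb EF(G)+2(e^\xi-1).\tag{9}$$

Inequalities (7)–(9) imply $e^\xi-1\ge\delta^2/16$, and hence $\xi\ge\delta^2/17$.

Finally, $(\alpha t)^p\le F(t)$ shows that $\|X\|_p$ and $\|Y\|_p$ are at most $1/\alpha$. By (2), $R\le8\delta^{-2}\|\mu\|_p$. Therefore

$$\|\lambda\|_p\le\frac2\alpha=\frac{2p\,(R+\|\mu\|_p)}{\xi}\le306\,\delta^{-4}p\,\|\mu\|_p.\qquad\square$$

For fixed $\delta$, taking $p=\max\{1,\ln N\}$ in (1) bounds the ratio of maximum costs by $O(1+\log N)$. In particular, with polynomial costs of fixed degree and equal demand between all pairs of $n$ nodes, the price of anarchy of the maximum cost is $O(\log n)$ in every undirected network.

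A common origin is a case of gravity demand, and our chains may be taken to be undirected. For $\mathcal P_d$, the orders $p$ and $\log N$ are therefore best possible.

## 5. Arbitrary games with divisible capacity

By Example 2.1, a guarantee for all games requires a change in the way resources are shared. We now assume that capacity is *divisible*: a lane that has a fraction $\varphi$ of the capacity of $a$ and carries a mass $m$ has cost $c_a(m/\varphi)$. This is the case when delay depends on the ratio of volume to capacity.

A *plan* is a strategy $S$ together with a *width* $w_a\ge0$ for each $a\in S$, measured in capacity per unit mass. Its cost is $\sum_{a\in S}c_a(1/w_a)$, where $c_a(1/0):=\sup_xc_a(x)$ may be infinite. An *allocation* distributes each type over finitely many plans of finite cost, so that the total capacity $W_a$ used on each resource is at most $1$.

An ordinary strategy distribution $y$ is the allocation with $w_a=1/y_a$. In this section, the benchmark may be any allocation for $K$ times as many players. The lower bounds use ordinary benchmarks only.

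Fix a disutility function $F$, and think of cost as time. A player who has traveled for a time $t$ has earned $F(t)$ tokens, which are worthless after her trip. The capacity of $a$ has a price $q_a\ge0$, so that a plan requires $Q=\sum_{a\in S}q_aw_a$ tokens. The two rules differ in when payment is due.

* **Pay as you go.** The tokens spent on a resource must be earned on it. The player starts at time $0$. If she enters $a$ at time $\sigma$, she leaves it at time
$$\max\big\{\sigma+c_a(1/w_a),\ F^{-1}\big(F(\sigma)+q_aw_a\big)\big\}.$$
Her completion time $\ell$ is the time at which she leaves her last resource.
* **Trip budget.** The tokens must be earned by the end of the trip:
$$\ell=\max\Big\{\sum_{a\in S}c_a(1/w_a),\ F^{-1}(Q)\Big\}.$$

An *equilibrium* of either rule is an allocation together with prices, such that every player minimizes $\ell$ over the plans of her type, and $W_a=1$ whenever $q_a>0$. We write $\lambda$ for the equilibrium completion time.

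Nobody waits for tokens in equilibrium, since such a player would finish earlier with slightly narrower lanes. Also, $q_a$ equals the total number of tokens paid at $a$. A resource with a positive price therefore just divides its capacity in proportion to the bids, and needs no information about the demand.

Under both rules $Q\le F(\ell)$, so $\sum_aq_a\le\mathbb EF(\lambda)$. The benchmark uses at most one unit of each capacity. Hence, at the equilibrium prices, the plan of a random benchmark player satisfies

$$\mathbb E\,Q\le\frac1K\sum_aq_a\le\frac1K\,\mathbb EF(\lambda).\tag{10}$$

Proportional division goes back to Shapley and Shubik (1977) and Kelly (1997). The closest mechanisms are those of Goel et al. (2019) and Plaut (2020), who use nonlinear prices and bid constraints to implement welfare objectives in bandwidth allocation with fixed routes. Here routes are chosen selfishly, and budgets depend on the outcome. Priority that grows with delay was introduced by Kleinrock (1964).

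Our rules are coordination mechanisms in the spirit of Christodoulou et al. (2009). Other interventions in nonatomic routing include added delays (Christodoulou et al., 2014), priorities (Farzad et al., 2008), tokens carried between trips (Salazar et al., 2021), and priority lanes sold for money (Li et al., 2026). These works address total or weighted total cost.

**Proposition 5.1.** *Every game has an equilibrium under the trip-budget rule for every disutility function $F$, and under the pay-as-you-go rule for $F(t)=t^p$, $p\ge1$.*

**Proof.** Let $\Pi=\{q\ge0:\sum_aq_a\le B\}$ and $T_0=\sum_ac_a(2)$. Consider a plan with all widths equal to $1/2$, at prices in $\Pi$. Under the trip-budget rule, $F(\ell)\le\max\{F(T_0),B/2\}$. Under the other rule, $\ell\le T_0+(B/2)^{1/p}$. This follows by induction along the strategy from

$$\big((\tau+s^{1/p})^p+s'\big)^{1/p}\le\tau+(s+s')^{1/p}\qquad(\tau,s,s'\ge0).$$

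In both cases, we can fix $B$ so large that this plan has $F(\ell)\le B$.

Restrict the widths to $[0,M]$ with $M\ge1$, and set $w_a=0$ outside the strategy. The completion time is a jointly continuous function of widths and prices, with values in $[0,\infty]$. The set $D_i(q)$ of width vectors of best plans of type $i$ is therefore nonempty and compact, and $D_i$ has a closed graph. By Kakutani's theorem, there are $W\in[0,M]^A$ and $q\in\Pi$ such that

$$W\in\sum_in_i\operatorname{conv}D_i(q),\qquad q\in\arg\max_{q'\in\Pi}\sum_aq'_a(W_a-1).$$

Every best plan requires at most $B$ tokens, so $\sum_aq_aW_a\le B$. If some $W_a$ exceeded $1$, the choice of $q$ would give $\sum_aq_a=B$ and $\sum_aq_aW_a>B$. Hence $W_a\le1$ for all $a$, and $q_a=0$ whenever $W_a<1$. By Carathéodory's theorem, each type needs at most $|A|+1$ plans.

Let $M\to\infty$ along a subsequence on which the strategies of these plans are fixed, and their masses and the prices converge. A plan with positive limiting mass has bounded widths, because $W_a\le1$. We may assume that these widths converge, and we drop the other plans. The limit is an allocation. By continuity, each of its plans is at least as good as any other plan of the same type.

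If the limiting price of $a$ is positive, then all widths on $a$ remain bounded, because $q_aw_a\le B$. The dropped plans then use a vanishing amount of its capacity, so $W_a=1$ in the limit. $\square$

### 5.1. The pay-as-you-go rule

Under this rule, a resource needs to know only how long each of its users has been traveling. That is enough to make every game behave as if it had a common origin.

**Theorem 5.2.** *Let $1\le p<\infty$ and $F(t)=t^p$. In every game with divisible capacity and cost functions in $\mathcal C$, every pay-as-you-go equilibrium and every benchmark satisfy*

$$\big(1-(\beta_p/K)^{1/p}\big)\,\|\lambda\|_p\le\|\mu\|_p.$$

**Proof.** Fix a benchmark plan $(S,w)$ of cost $\mu$ that requires $Q$ tokens. We construct a deviation along $S$. Suppose that the deviating player enters $a$ at time $\sigma$, and let $z=1/w_a$.

If $c_a\equiv0$, she takes width zero. Otherwise, if $F(\sigma+c_a(z))-F(\sigma)\ge q_aw_a$, she takes width $w_a$. In these two cases she spends the time $c_a(z)$ on $a$.

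In the remaining case, $z$ is finite. The function

$$v\mapsto F(\sigma+c_a(v))-F(\sigma)-q_a/v$$

is negative at $z$ and positive for large $v$. It therefore vanishes at some $v>z$, and $c_a(v)>0$. She takes width $1/v$ and occupies $a$ during $J_a=[\sigma,\sigma+c_a(v)]$. Label this interval with the shape $(u_a,g_a)$ arising from $(c_a,z,v)$. Then

$$|J_a|=c_a(z)+g_a|J_a|,\qquad u_aF[J_a]=q_aw_a.$$

The labeled intervals form a staircase with $Q_F\le Q$, and the deviation ends at time $\mu+G$. Thus $\lambda\le\mu+G$ and $G^p\le\beta_pQ$. By (10), $\|G\|_p\le(\beta_p/K)^{1/p}\|\lambda\|_p$, and the triangle inequality completes the proof. $\square$

Call a sharing rule *clock-based* if it has two properties. First, the delay that it assigns to a player on a resource depends on her own data only through her elapsed time. Second, if all users of $a$ enter with the same elapsed time $\sigma$, then a player who enters at $\sigma$ is delayed by $c_a(x_a)$.

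**Proposition 5.3.** *The factor in Theorem 5.2 is exact for the pay-as-you-go rule. No clock-based rule guarantees a better one for all of its equilibria.*

**Proof.** Take the equilibrium $x$ of a chain from Lemma 3.4, and let $t_j=\Delta_1+\dots+\Delta_j$. Under a clock-based rule, induction on $j$ shows that a player reaches node $j$ at time $t_j$, whichever arcs she takes. Thus $x$ remains an equilibrium with the same costs.

Under the pay-as-you-go rule, set $q_a=x_a(F(t_j)-F(t_{j-1}))$ in stage $j$, and give the users of $a$ the width $1/x_a$. A player who enters $a$ at time $t_{j-1}$ or later cannot leave before $t_j$. Indeed, a narrower lane is no faster, and a wider one cannot be paid for sooner. Unused arcs have constant cost $\Delta_j$. So $x$ is again an equilibrium. In both cases, Theorem 3.5 applies. $\square$

The same calculation shows that, for $p=1$, every Wardrop equilibrium of any game is a pay-as-you-go equilibrium. The price of $a$ is then $x_ac_a(x_a)$, the area of the large rectangle.

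### 5.2. The trip-budget rule

Allowing a player to move tokens between the resources of her trip gives an optimal guarantee, for convex and nonconvex disutility alike. Let $\beta(F\circ\mathcal C)$ be defined like $\beta(\mathcal C)$, with the functions $F\circ c$ in place of $c$.

**Theorem 5.4.** *Let $F$ be any disutility function. In every game with divisible capacity and cost functions in $\mathcal C$, every trip-budget equilibrium for $F$ has the following properties.*

*(a) Every benchmark satisfies $\big(1-\beta(F\circ\mathcal C)/K\big)\,\mathbb EF(\lambda)\le\mathbb EF(\mu)$.*

*(b) Its total disutility is at most that of any allocation for $1+\beta(F\circ\mathcal C)\le2$ times as many players of each type.*

*(c) No allocation for the original population makes every player strictly better off.*

**Proof.** Fix a benchmark plan $(S,w)$ with cost $\mu<\lambda$ that requires $Q$ tokens. Divide all its widths by $s\ge1$. The new plan requires $Q/s$ tokens and costs

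$$\bar c(s):=\sum_{a\in S}c_a(s/w_a).$$

Terms with $w_a=0$ are finite constants, so $\bar c\in\mathcal C$. The equilibrium condition gives

$$\max\{\bar c(s),F^{-1}(Q/s)\}\ge\lambda\qquad\text{for all }s\ge1.$$

The second entry tends to zero as $s$ grows, and $\bar c(1)=\mu<\lambda$. Hence there is a smallest $v>1$ with $\bar c(v)=\lambda$. For $1\le s<v$ we must have $Q/s\ge F(\lambda)$, and therefore

$$Q\ge vF(\lambda).\tag{11}$$

Now draw the two rectangles on the graph of $F\circ\bar c$, at the loads $1$ and $v$. The small one has area $F(\lambda)-F(\mu)$, and the large one has area $vF(\lambda)$. By (11),

$$F(\lambda)-F(\mu)\le\beta(F\circ\mathcal C)\,Q.$$

This also holds, trivially, when $\mu\ge\lambda$. Taking expectations and using (10) proves (a).

For $K=1+\beta(F\circ\mathcal C)$, part (a) reads $\mathbb EF(\lambda)\le K\,\mathbb EF(\mu)$, which is (b). If every player had $\mu<\lambda$, then (11) would give $\mathbb EQ>\mathbb EF(\lambda)$, contrary to (10). This proves (c). $\square$

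With a single player type, part (c) says that the equilibrium minimizes the maximum cost. In particular, Braess's paradox cannot occur.

To see that (a) is optimal, consider any mechanism that produces an allocation, possibly with additional waiting. Suppose that it is deterministic, uses no money, and offers players of the same type the same options with the same consequences. Players of one type then have equal costs in equilibrium, because each could imitate another. This is the only property that we use.

**Theorem 5.5.** *For every class $\mathcal C$, disutility function $F$, $K\ge1$ and $\varepsilon>0$, there is a game with one type and two parallel links, and a benchmark, with the following property. Every outcome in which all players have the same cost $\lambda$ satisfies $\lambda>0$ and*

$$\mathbb EF(\mu)\le\big(1-\beta(F\circ\mathcal C)/K+\varepsilon\big)F(\lambda).$$

**Proof.** We use Pigou's network. Choose $(c,z,v)$ that nearly attains $\beta(F\circ\mathcal C)$. Give the first link the constant cost $c(v)$, and the second the cost function $x\mapsto c(vx)$. In any allocation, some player either uses the first link or has width at most $1$ on the second. Hence $\lambda\ge c(v)>0$. The benchmark puts a mass $z/v$ on the second link and the rest on the first. Then

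$$\mathbb EF(\mu)=F(c(v))\Big(1-\frac1K\cdot\frac{z\,\big(F(c(v))-F(c(z))\big)}{v\,F(c(v))}\Big).\qquad\square$$

For every disutility function, the best price of anarchy that such a mechanism can achieve over all games is thus exactly $(1-\beta(F\circ\mathcal C))^{-1}$. This is also the value for ordinary selfish routing on parallel links, the setting in which Kleer (2023) studies generalized means.

Large exponents control the maximum cost, a device familiar from machine scheduling (e.g., Caragiannis, 2013).

**Corollary 5.6.** *Consider a trip-budget equilibrium for $F(t)=t^p$, $p\ge1$, in any game with divisible capacity.*

*(a) For cost functions in $\mathcal P_d$ and $K=1$,*

$$\|\lambda\|_p\le\Big(1-\frac{pd}{(pd+1)^{1+1/(pd)}}\Big)^{-1/p}\|\mu\|_p,\qquad\|\lambda\|_\infty\le\big(N(pd+1)\big)^{1/p}\|\mu\|_\infty.$$

*(b) For arbitrary cost functions and $K>1$, $\ \|\lambda\|_\infty\le\big(NK/(K-1)\big)^{1/p}\|\mu\|_\infty$.*

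**Proof.** For $c\in\mathcal P_d$ and $z\le v$, we have $c(z)^p\ge(z/v)^{pd}c(v)^p$, with equality for $c(x)=x^d$. Hence

$$\beta(F\circ\mathcal P_d)=\max_{0\le s\le1}s(1-s^{pd})=\frac{pd}{(pd+1)^{1+1/(pd)}}\le1-\frac1{pd+1}.$$

For arbitrary cost functions, $\beta(F\circ\mathcal C)\le1$. Now apply Theorem 5.4(a) and (1). $\square$

In (a), an exponent of order $\varepsilon^{-1}\log(2Nd/\varepsilon)$ brings the maximum cost within a factor $1+\varepsilon$ of the optimum, for $0<\varepsilon\le1$. To choose it, the designer needs only upper bounds on $N$ and $d$.

## 6. Discussion and concluding remarks

The price of anarchy of the average cost is the same in arbitrary games as on two links. For objectives that give more weight to the worst-off players, it depends on the pattern of demand and on how resources are shared. With affine costs, the maximum cost of a Wardrop equilibrium can be about $\sqrt N$ times the optimum. The factor falls to $O(\log N)$ with a common origin or destination, with gravity demand in an undirected network, or in any game under the pay-as-you-go rule with $p$ of order $\log N$. Under the trip-budget rule it can be made arbitrarily close to one.

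Several questions remain. Our proofs use separability, whereas Correa et al. (2008) bound the average cost for nonseparable functions as well. The constant in Theorem 4.1 has not been optimized, and we do not know which other demand patterns admit such a bound. Theorem 5.5 does not cover mechanisms that distinguish identical players by lottery. Finally, Proposition 5.1 rests on a fixed-point argument. We have not shown that equilibria of the two rules can be computed efficiently, or that natural bidding dynamics reach them.
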